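# Global Regulation of Uncertain Feedforward Systems: Exact Order Thresholds for Tolerating Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study feedforward systems of order $n$ with time-varying nonlinear uncertainties and an unknown growth constant. We ask whether one deterministic causal controller can regulate the full state of every undisturbed system in the class and also keep the state and input bounded under bounded disturbances. With exact measurements, this is possible by output feedback if and only if $n=2$, and by state feedback if and only if $n\le3$. For $n\ge3$, one explicit, arbitrarily small input disturbance destabilizes every output feedback regulator of the class, even when the plant is a chain of integrators. For $n\ge4$, every state feedback regulator is destabilized on some plant of the class by a disturbance that tends to zero. When the growth rate is bounded by a known $\theta\ge1$ and $n\ge4$, the smallest nominal peak gain of an output feedback regulator is of order $\theta^n$. Conversely, a logic-based switching gain achieves regulation in every order under bounded disturbances with $\int_0^\infty\Phi(\|\varpi\|)\,dt<\infty$, for any known continuous, nondecreasing, positive definite $\Phi$.

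**Index Terms**—Feedforward nonlinear systems, global regulation, disturbance tolerance, limits of feedback, logic-based switching gain.

## I. Introduction

In a feedforward system, each integrator is perturbed by variables that lie closer to the input. Such systems can be stabilized by saturated control and forwarding [2], [3]. Under a linear growth condition, a low-gain observer and a linear control law suffice, and an unknown growth constant can be handled by adapting the gain [4], [5].

Fan, Zhang, Feng and Li [1] used a logic-based switching (LBS) gain to cover growth rates $\theta\gamma(u)(1+|y|^p)$ with unknown $\theta$ and $p<1/n$. They also obtained regulation under disturbances that are bounded and square integrable. Their result does not cover persistent disturbances.

Persistent disturbances can destabilize particular adaptive laws [6], [7], and the usual response is to modify the law. For strict-feedback systems this works well. The controller of [8] keeps all signals bounded and brings the output into a prescribed ball, without bounds on the parameters or the disturbances. This leads to two questions about feedforward systems:

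(i) *Can a global regulator be modified to tolerate all small bounded disturbances?*

(ii) *Which disturbances can be tolerated, and at what cost in performance?*

Several related limitations are known. Freeman [9] gave a stabilizable system that cannot be made externally stable with respect to small sensor errors. Karafyllis and Krstic [10] showed that, without a matching condition, attenuating the full state to an assignable level can be impossible. The obstruction found here concerns boundedness itself, and it occurs with exact measurements. As in Guo's study of feedback capability [11], it holds for every causal law. The contributions are the following.

- ***In terms of solvability:*** We find the orders for which regulation and tolerance of bounded disturbances are compatible (Table I). Above these orders, no dead zone, leakage term or switching logic provides both.
- ***In terms of disturbance model:*** For $n\ge3$, a single almost periodic input disturbance defeats all output feedback regulators of the class. This remains true if regulation is weakened to an ultimate bound on the state that is independent of $\theta$. In the other direction, square integrability in [1] can be replaced by $\int_0^\infty\Phi(\|\varpi\|)dt<\infty$ for any known continuous, nondecreasing, positive definite $\Phi$.
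- ***In terms of control performance:*** For $n\ge4$, an output feedback controller that regulates all plants of growth rate $\theta\ge1$ has peak gain at least $c_n\theta^n$ on the integrator chain. A constant low gain attains this order, so adaptation can improve it by at most a factor depending on $n$.

**Table I.** Existence of a controller that regulates the whole class and tolerates the stated disturbances.

| Disturbances | Output feedback | State feedback | Source |
|---|---|---|---|
| Bounded and square integrable | every $n$ | every $n$ | [1] |
| Bounded, with $\int\Phi(\lVert\varpi\rVert)<\infty$ for a known $\Phi$ as above | every $n$ | every $n$ | Theorem 3 |
| All bounded, or all bounded by a given $\delta>0$ | iff $n=2$ | iff $n\le3$ | Theorems 1, 2, 4 |

Section II contains two lemmas and the problem statement. Section III proves the impossibility results, and Section IV gives the matching constructions. Examples and conclusions follow in Sections V and VI.

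## II. Preliminaries and Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is its supremum over time. Differential relations hold almost everywhere.

### A. Forced Excitation

A slow oscillation can be rejected only by persistent control effort. Consider signals

$$w(t)=\sum_k\alpha_k\cos(\omega_kt+\varphi_k),\tag{1}$$

with summable amplitudes $\alpha_k\ge0$ and distinct frequencies $\omega_k>0$.

**Lemma 1.** Let $m\ge1$ and $Y>0$, and suppose that $\alpha_k>2Y\omega_k^m$ for some $k$. There are $L,c>0$, depending only on $m,Y,w$, with the following property. If $J$ is an interval of length $L$ on which $y^{(m-1)}$ is absolutely continuous, $|y|\le Y$ and $y^{(m)}=v+w$, then $\int_J|v|\,dt\ge c$.

*Proof.* Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral one, and let $\hat\chi$ be its Fourier transform. For $J=[t_0,t_0+L]$, put

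$$\psi(t)=L^{-1}\chi\big((t-t_0)/L\big)\cos(\omega_kt+\varphi_k).$$

The product formula for cosines gives

$$\Big|\int\psi w-\frac{\alpha_k}{2}\Big|\le\sum_l\alpha_l\big|\hat\chi(L(\omega_l+\omega_k))\big|+\sum_{l\ne k}\alpha_l\big|\hat\chi(L(\omega_l-\omega_k))\big|.$$

The right side does not depend on $t_0$, and it tends to zero as $L\to\infty$ by dominated convergence. Leibniz's rule gives $\int|\psi^{(m)}|\le\omega_k^m+O(1/L)$. Integrating by parts, we obtain

$$\Big|\int\psi v\Big|\ge\int\psi w-Y\int|\psi^{(m)}|\ge\frac{\alpha_k}{2}-Y\omega_k^m-o(1),$$

uniformly in $t_0$. Fix $L$ so that the last expression is positive, and use $|\psi|\le\|\chi\|_\infty/L$. ∎

### B. Absorption of a Drift

The next lemma uses a persistently exciting signal $h$ to absorb a possibly unbounded drift $v$.

**Lemma 2.** For $C\ge1$ and $L>0$, there is $\Lambda=\Lambda(C,L)$ with the following property. Let $G\ge1$ be locally absolutely continuous on $[0,\infty)$, and let $h\ge0$ and $v$ be locally integrable. Suppose that

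$$|\dot G|\le h+C,\qquad |v|\le CG,\qquad \int_Jh\,dt\ge\frac1C,\qquad \min_JG\le C$$

for every interval $J$ of length $L$. Then the solution of

$$\dot e=v-\Lambda\frac hG\,e,\qquad e(0)=0,$$

satisfies $|e|\le\Lambda G$.

*Proof.* Put $H=\int_Jh$. On $J$ we have $G\le C+CL+H$, so

$$\int_J\frac hG\ge\frac{H}{C+CL+H}\ge c:=\frac1{1+C^2(1+L)}.$$

The ratio $d=e/G$ satisfies $\dot d=v/G-ad$, where

$$a=\frac{\Lambda h+\dot G}{G}\ge(\Lambda-1)\frac hG-C.$$

If $\Lambda\ge1+(C+1)L/c$, then

$$\int_s^ta\ge(C+1)L\Big\lfloor\frac{t-s}{L}\Big\rfloor-C(t-s)\ge t-s-(C+1)L.$$

Variation of constants gives $|d|\le C\exp((C+1)L)$. Choose $\Lambda$ to exceed this number as well. ∎

### C. Problem Formulation

For $n\ge2$, consider

$$\begin{cases}\dot x_i=x_{i+1}+f_i(t,x,u)+\varpi_i(t),&i=1,\dots,n-1,\\ \dot x_n=u+\varpi_n(t),\\ y=x_1.\end{cases}\tag{2}$$

The disturbance $\varpi$ is bounded and piecewise continuous. The unknown $f_i$ are continuous in $(x,u)$ and piecewise continuous in $t$. That is, on each compact set of $(t,x,u)$ they are continuous apart from jumps at finitely many times. We call $f=(f_i)$ the *plant*, and the plant $f=0$ the *chain*.

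**Assumption 1.** There are a known continuous function $\gamma\ge1$, a known $p\in[0,1/n)$ and an unknown $\theta\ge0$ such that

$$|f_i|\le\theta\gamma(u)(1+|y|^p)\Big(\sum_{j=i+2}^n|x_j|+|u|\Big),\qquad i=1,\dots,n-1.\tag{3}$$

This is the growth condition of [1], with $\gamma$ bounded away from zero. Let $\mathcal F$ be the class of these plants. Let $\mathcal L_\theta$ be the class satisfying (3) with the constant $\theta$ in place of $\theta\gamma(u)(1+|y|^p)$. Put $\mathcal L=\bigcup_\theta\mathcal L_\theta$, so that $\mathcal L\subset\mathcal F$.

An *output feedback controller* is any rule $u(t)=\mathcal K(t,y|_{[0,t]})$. A *state feedback controller* may use $x|_{[0,t]}$ instead. No continuity or finite dimensionality is assumed. A *closed-loop solution* on $[0,\tau)$ is a locally absolutely continuous $x$ and a locally integrable $u$ that satisfy (2) and the rule. The loop is *complete* if a solution exists from every initial state and every solution can be continued to $[0,\infty)$.

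We use three specifications.

- $\mathcal K$ has *accuracy $R$* on a class if, for each plant of the class with $\varpi=0$, the loop is complete and every solution on $[0,\infty)$ satisfies $\limsup_{t\to\infty}\|x(t)\|\le R$.
- $\mathcal K$ *regulates* a class if it has accuracy $0$ on it and $u$ is bounded along each of these solutions.
- $\mathcal K$ *tolerates* a set $\mathcal D$ of disturbances if, for each plant in $\mathcal F$ and each $\varpi\in\mathcal D$, the loop is complete and $x,u$ are bounded along each solution.

For a continuous nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, let $\mathcal D_\Phi$ be the set of disturbances with

$$\int_0^\infty\Phi(\|\varpi(t)\|)\,dt<\infty.$$

The choice $\Phi(s)=s^2$ gives the disturbances of [1]. The choice $\Phi\equiv0$ gives all bounded disturbances.

## III. Limits of Disturbance Tolerance

Both arguments in this section construct data that can be explained either by a disturbance or by model uncertainty. This ambiguity is familiar from model validation [12]. Here it must be maintained for all time with one finite growth constant.

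### A. Construction of an Indistinguishable Plant

Consider plants whose only nonzero entries are

$$f_{n-3}=d_1(t)x_{n-1},\qquad f_{n-2}=d_2(t)|x_n|,\qquad f_{n-1}=d_3(t)u+d_4(t)|u|,\tag{4}$$

with continuous $d_j$. The first entry is absent when $n=3$. If all $|d_j|\le\theta/2$, the plant is globally Lipschitz and belongs to $\mathcal L_\theta$.

**Lemma 3.** Let $n\ge3$, $R\ge0$ and $Y>0$. Let $w$ be as in (1), with $\sum_k\alpha_k/\omega_k<\infty$ and $\alpha_k>2Y\omega_k^n$ for some $k$. There is $\theta^*>0$, depending only on $n,R,Y,w$, with the following property.

Let $(x,u)$ be a trajectory of the chain on $[0,\infty)$ under $\varpi=(0,\dots,0,w)$, with $|y|\le Y$. If $n=3$, assume also that $|x_2|,|x_3|\le Y$. Then some undisturbed plant (4) with $|d_j|\le\theta^*/2$ has a trajectory $z$, under the same input $u$, such that

$$z_1(t)=y(t),\qquad\|z(t)\|\ge R+1\qquad\text{for all }t\ge0.$$

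*Proof.* All constants below depend only on $n,R,Y,w$. Define

$$\bar w(t)=\sum_k\frac{\alpha_k}{\omega_k}\sin(\omega_kt+\varphi_k),\qquad q=x_n-\bar w.$$

Then $\bar w$ is bounded, and

$$\dot q=u,\qquad y^{(n)}=u+w,\qquad y^{(n-1)}=q+\bar w.$$

Apply Lemma 1 to the last two equations. This gives $L,c>0$ such that every interval $J$ of length $L$ satisfies

$$\int_J|u|\ge c,\qquad\int_J|q|\ge c.\tag{5}$$

The mean value theorem for the $j$th finite difference of $y$, with step $L/j$, gives

$$\min_J|x_{j+1}|\le(2j/L)^jY,\qquad1\le j\le n-1.\tag{6}$$

*Case $n=3$.* Put $z_3=q+R+1+Y+\|\bar w\|_\infty$. Then $\dot z_3=u$ and $R+1\le z_3\le C$. Lemma 2 with $(G,h,v)=(1,|u|,z_3)$ gives a function $z_2$ with

$$\dot z_2=z_3-\Lambda z_2|u|,\qquad|z_2|\le\Lambda.$$

Take $z_1=x_1$, $d_2=(x_2-z_2)/z_3$, $d_3=0$ and $d_4=-\Lambda z_2$.

*Case $n\ge4$.* Now only $y$ is known to be bounded. Put

$$z_n=q,\qquad G_1=\sqrt{1+q^2},\qquad G_2=\sqrt{1+x_{n-1}^2}.$$

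Then $|\dot G_1|\le|u|$ and $|\dot G_2|\le|x_n|\le|q|+C$. By (6), both $\min_JG_1$ and $\min_JG_2$ are bounded by a constant.

By these bounds and (5), Lemma 2 applies to $(G_1,|u|,q-\dot G_2)$. Denote the resulting function and constant by $e_1$ and $\Lambda_1$. Define

$$\beta=\Lambda_1+\frac{e_1}{G_1}\in[0,2\Lambda_1],\qquad z_{n-1}=R+G_2+\beta G_1.$$

Thus $z_{n-1}\ge R+G_2\ge R+1$. Since $\beta G_1=\Lambda_1G_1+e_1$, differentiation gives

$$\dot z_{n-1}=z_n+\Lambda_1\frac q{G_1}\,u-\Lambda_1\frac{e_1}{G_1}|u|.\tag{7}$$

Next put $v_2=z_{n-1}-x_{n-1}-\beta|q|$. Since $0\le G_1-|q|\le1$,

$$|v_2|\le R+2G_2+2\Lambda_1\le CG_2.$$

Lemma 2 therefore applies to $(G_2,|q|,v_2)$ and gives $e_2$ and $\Lambda_2$. The function $z_{n-2}=x_{n-2}+e_2$ satisfies

$$\dot z_{n-2}=z_{n-1}-\Big(\beta+\Lambda_2\frac{e_2}{G_2}\Big)|z_n|.\tag{8}$$

Finally, put $z_i=x_i$ for $i\le n-3$. Then $z_1=y$, $\dot z_i=z_{i+1}$ for $i<n-3$, and

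$$\dot z_{n-3}=z_{n-2}-\frac{e_2}{z_{n-1}}\,z_{n-1},\qquad\Big|\frac{e_2}{z_{n-1}}\Big|\le\Lambda_2.\tag{9}$$

Equations (7)–(9) have the form (4), with continuous coefficients bounded in terms of $\Lambda_1$ and $\Lambda_2$. ∎

### B. Main Results for Output Feedback

**Theorem 1.** Let $\mathcal K$ be an output feedback controller, connected to the chain with $\varpi_1=\dots=\varpi_{n-1}=0$. Let $\delta>0$.

(a) Suppose that $n\ge3$ and that $\mathcal K$ has some finite accuracy $R$ on $\mathcal L$. Under

$$\varpi_n(t)=\delta\sum_{k=1}^\infty4^{-k}\cos(2^{-k}t),\tag{10}$$

every closed-loop solution on $[0,\infty)$ has an unbounded state. If $n\ge4$, its output is unbounded.

(b) Suppose that $n\ge4$ and that $\mathcal K$ has accuracy $0$ on $\mathcal L_\theta$, where $\theta>0$. There are $\theta_n,c_n>0$, depending only on $n$, such that under $\varpi_n(t)=\delta\cos(\theta_nt/\theta)$ every closed-loop solution on $[0,\infty)$ satisfies

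$$\|y\|_\infty\ge c_n\delta\theta^n.$$

*Proof.* (a) For (10), we have $\sum\alpha_k/\omega_k=\delta$ and $\alpha_k/\omega_k^n=\delta2^{(n-2)k}\to\infty$. The conditions on $w$ in Lemma 3 therefore hold for every $Y$.

If the conclusion failed for a solution $(x,u)$, Lemma 3 would give a trajectory $z$ of an undisturbed plant in $\mathcal L$ with the same input and output. The controller sees only the output, so $(z,u)$ is also a closed-loop solution. Since $\|z(t)\|\ge R+1$ for all $t$, this contradicts accuracy $R$.

(b) Let $\theta_n$ be the constant $\theta^*$ of Lemma 3 for $w=\cos t$, $Y=1/4$ and $R=0$. Put $T=\theta/\theta_n$ and

$$\tilde x_i(s)=\frac{x_i(Ts)}{\delta T^{n+1-i}},\qquad\tilde u(s)=\frac{u(Ts)}{\delta}.$$

Then $(\tilde x,\tilde u)$ is a trajectory of the chain under the input disturbance $\cos s$.

If $\|y\|_\infty\le\delta T^n/4$, Lemma 3 applies to it. Undoing the scaling multiplies every coefficient in (4) by $T$, so the resulting plant lies in $\mathcal L_\theta$. This plant has a nonconvergent trajectory with input $u$ and output $y$, a contradiction. Hence $c_n=1/(4\theta_n^n)$ suffices. ∎

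**Remark 1.** The signal (10) is smooth, is bounded by $\delta/3$ and has a bounded integral. It does not depend on the controller, the order or the initial state.

### C. Main Results for State Feedback

Lemma 3 changes the unmeasured states, so it says nothing about state feedback. For that case we first prevent $(x_{n-1},x_n)$ from decaying faster than exponentially. A slow oscillation in the first channel then forces the controller to keep this pair away from zero. As a result, the oscillation itself satisfies the growth condition. The first step uses hysteresis switching in the spirit of [13], placed in the plant.

**Theorem 2.** Let $n\ge4$, and let a state feedback controller have finite accuracy $R$ on $\mathcal L$. Fix $\kappa>0$, $\delta>3R$ and an initial state with $(x_{n-1}(0),x_n(0))\ne0$. There are a piecewise constant $\sigma:[0,\infty)\to\{-1,1\}$ and a disturbance $\varpi=(\varpi_1,0,\dots,0)$ with

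$$\|\varpi_1\|_\infty\le\delta,\qquad\limsup_{t\to\infty}|\varpi_1(t)|\le3R,$$

such that the plant whose only nonzero entry is $f_{n-1}=\kappa\sigma(t)u$ has a closed-loop solution on $[0,\infty)$ from this state with unbounded output.

In particular, if the controller regulates $\mathcal L$, the disturbance can be arbitrarily small and tend to zero.

*Proof.* Put

$$N=|x_{n-1}|+\kappa|x_n|,\qquad s=x_{n-1}-\kappa\sigma x_n.$$

The larger of the two possible values of $|s|$ equals $N$.

*Step 1: Construction.* Choose $\sigma(0)$ so that $|s(0)|=N(0)$. Reverse $\sigma$ whenever $|s|$ falls to $N/2$.

Time is also divided into phases $k=1,2,\dots$, beginning at times $t_k$ with $t_1=0$. Phase $k$ ends at the first $t\ge t_k+1$ with $|y(t)|\ge k$. Set

$$\delta_k=3R+\frac{\delta-3R}{k},\qquad\omega_k=\min\Big\{1,\frac{\delta_k}{4k}\Big\}.$$

Apply Lemma 1 with $m=n-2$, $Y=k$, and $w$ equal to the $(n-3)$th derivative of $\delta_k\cos\omega_kt$. This is allowed because $\delta_k>2k\omega_k$. With the resulting constants $L_k,c_k$, define

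$$\varrho_k=\tfrac12e^{-2(2L_k+1)/\kappa},\qquad\nu_k=\varrho_k\min\{N(t_k),c_k/L_k\}.$$

Step 2 shows that $N(t_k)>0$. During phase $k$, we use the undisturbed plant whose nonzero entries are

$$f_1=\delta_k\cos(\omega_kt)\min\{1,N/\nu_k\},\qquad f_{n-1}=\kappa\sigma(t)u.\tag{11}$$

Since $n-1\ge3$, a plant made of finitely many such phases belongs to $\mathcal L$.

At each reversal or phase change, at a time $\tau$, we alter the plant only on $[\tau,\infty)$. The solution already built on $[0,\tau)$ is still a closed-loop solution for the altered plant. Completeness continues it to $[0,\infty)$, and we follow that continuation until the next event.

*Step 2: A lower bound on $N$.* Between reversals, $\dot s=x_n$ for every input. Hence $|\dot s|\le N/\kappa\le2|s|/\kappa$. Each reversal doubles $|s|$. Since $N/2\le|s|\le N$,

$$N(t)\ge\tfrac12N(t')e^{-2(t-t')/\kappa}>0,\qquad t\ge t'.\tag{12}$$

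Suppose that the reversals accumulate at a finite time $\tau$. Only finitely many phases begin before $\tau$. After the $j$th reversal we have $N\ge2^jN_0$, where $N_0=N(0)e^{-2\tau/\kappa}$.

Between reversals $j$ and $j+1$, multiply $f_{n-1}$ by a continuous function of $N$ with values in $[0,1]$. Choose it to vanish for $N\le2^{j-1}N_0$ and to equal one for $N\ge2^jN_0$. Put $f=0$ for $t\ge\tau$. The trajectory is unchanged. On each compact set of $(t,x,u)$ the new plant has finitely many jumps, so it belongs to $\mathcal L$. Its solution escapes to infinity at $\tau$, contradicting completeness. Thus the construction covers $[0,\infty)$.

*Step 3: Every phase ends.* Suppose that phase $k$ does not end. Then we have a closed-loop solution on $[0,\infty)$ for one undisturbed plant in $\mathcal L$. Moreover, $|y|\le k$ on each interval

$$J_j=[t_k+1+jL_k,\ t_k+1+(j+1)L_k],\qquad j\ge0.$$

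We show by induction that $N\ge\nu_k$ on every $J_j$. For $j=0$, this follows from (12). If it holds on $J_j$, then (11) gives

$$\dot y=x_2+\delta_k\cos\omega_kt\tag{13}$$

there, and hence $y^{(n-2)}=x_{n-1}+w$. By Lemma 1, $N\ge|x_{n-1}|\ge c_k/L_k$ at some point of $J_j$. Then (12) gives $N\ge\varrho_kc_k/L_k\ge\nu_k$ on $J_{j+1}$.

Thus (13) holds for all $t\ge t_k+1$. Integrate it over late half-periods on which the cosine is nonnegative. Accuracy $R$ yields

$$\frac{2\delta_k}{\omega_k}\le2R+\frac{\pi R}{\omega_k}.$$

Since $\omega_k\le1$, this implies $\delta_k\le3R$, a contradiction.

*Step 4: Conclusion.* We have $t_k\to\infty$ and $|y(t_{k+1})|\ge k$. Define $\varpi_1(t)=f_1(t,x(t))$ along the constructed trajectory. This function is piecewise continuous and is bounded by $\delta_k$ in phase $k$. The same pair $(x,u)$ is then a closed-loop solution for the plant and the disturbance in the statement. ∎

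## IV. Discussion on Attainable Disturbance Tolerance

We now show that the restrictions on the disturbances and on the order cannot be removed.

### A. Design of the Controller

We use the observer and control law of [1], with a different switching mechanism. For a gain $r\ge1$, let

$$\dot{\hat x}_i=\hat x_{i+1}+a_ir^{-i}(y-\hat x_1)\ \ (i<n),\qquad\dot{\hat x}_n=u+a_nr^{-n}(y-\hat x_1),\qquad u=-b^{\mathrm T}\eta,\tag{14}$$

where $\eta_i=\hat x_i/r^{n+1-i}$. Let $\Delta$ be the upper shift matrix and $\mathbf e_i$ the coordinate vectors. Choose $a,b$ so that $A=\Delta-a\mathbf e_1^{\mathrm T}$ and $B=\Delta-\mathbf e_nb^{\mathrm T}$ are Hurwitz. With $\zeta_i=x_i/r^{n+1-i}$,

$$r\dot\zeta=\Delta\zeta+\mathbf e_nu+g+\Gamma,\qquad r\dot\eta=B\eta+a(\zeta_1-\eta_1).\tag{15}$$

Here $g_i=f_i/r^{n-i}$, $g_n=0$ and $\Gamma_i=\varpi_i/r^{n-i}$.

Write $\vartheta=\theta\gamma(u)(1+|y|^p)$, or $\vartheta=\theta$ for plants in $\mathcal L_\theta$. The growth condition gives

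$$\|g\|\le\frac{n\vartheta}{r}(\|\zeta\|+|u|),\qquad\|\Gamma\|\le\|\varpi\|.$$

### B. Lyapunov Estimates

Put $\xi=(\zeta,\eta)$. In the coordinates $(\eta,\zeta-\eta)$, the linear part $\Xi$ of (15) is block triangular with diagonal blocks $B$ and $A$. Hence $\Xi^{\mathrm T}P+P\Xi=-I$ for some $P>0$.

For a sufficiently small $\varepsilon\in(0,1]$, the condition $\vartheta\le\varepsilon r$ implies that $V=\xi^{\mathrm T}P\xi$ satisfies

$$r\dot V\le-\tfrac12\|\xi\|^2+2\|P\|\,\|\xi\|\,\|\varpi\|.$$

A suitable constant multiple $W$ of $\sqrt V$ therefore satisfies

$$k_1\|\xi\|\le W\le k_2\|\xi\|,\qquad r\dot W\le-\lambda(W-\|\varpi\|)\quad\text{when }\vartheta\le\varepsilon r.\tag{16}$$

The first equation of (15) can also be written as $r\dot\zeta=A\zeta+a\zeta_1+\mathbf e_nu+g+\Gamma$. Repeat the computation with a Lyapunov matrix of $A$, reducing $\varepsilon$ if necessary. If $\vartheta\le\varepsilon r$ on $[t',t]$, then

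$$\|\zeta(t)\|\le Ce^{-\lambda'(t-t')/r}\|\zeta(t')\|+\frac Cr\int_{t'}^te^{-\lambda'(t-\tau)/r}\big(|\zeta_1|+|u|+\|\varpi\|\big)d\tau.\tag{17}$$

The positive constants in (16) and (17) depend only on $n,a,b$. Estimate (17) does not use the control law, so the scale $r$ in it may differ from the controller gain.

### C. Design of the Switching Mechanism

Given $\Phi$, define the convex function $\Psi(s)=\int_0^s\Phi$. Define also the measured signal $\mu=k_1\|(\zeta_1,\eta)\|$, which satisfies $\mu\le W$.

(I) *Initialization.* Put $r_0=1$ and $t_1=0$. For $m\ge1$, choose $r_m\ge mr_{m-1}$ so large that

$$m\Big(1+\big(mr_m^n/k_1\big)^p\Big)\max_{|u|\le m\|b\|/k_1}\gamma(u)\le r_m.\tag{18}$$

This is possible because $np<1$.

(II) *Switching logic.* At $t_m$, set $r=r_m$ and reset $\hat x$ to zero. Let $t_{m+1}$ be the first $t\ge t_m$ at which

$$\mu(t)\ge m\qquad\text{or}\qquad\int_{t_m}^t\Psi(\mu)\,d\tau\ge\frac{r_m}{\lambda}\Psi(m)+m.\tag{19}$$

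Stages of zero length are allowed.

**Theorem 3.** For every $n\ge2$, the controller (14), (18), (19) tolerates $\mathcal D_\Phi$ and switches finitely often along each corresponding solution. If $\Phi(s)>0$ for all $s>0$, then also $x(t)\to0$ for every plant in $\mathcal F$ and every $\varpi\in\mathcal D_\Phi$.

*Proof.* On a stage of positive length, $\mu\le m$. Hence $y$, $u$ and $\hat x$ are bounded there, and (18) gives $\vartheta\le\theta r_m/m$. The vector field grows at most linearly on the stage, so no finite escape occurs within it.

Suppose that there are infinitely many switches. For large $m$ we have $\theta/m\le\varepsilon$, so (16) and (17) apply. Let $Z_m=\|\zeta(t_m)\|$, computed with the gain $r_m$. By (17), the norm of $\zeta$ at the end of the stage is at most $C(Z_m+m)$, with $C$ independent of $m$. Changing the gain divides each component by at least $m+1$. Thus

$$Z_{m+1}\le\frac{C(Z_m+m)}{m+1},$$

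and $(Z_m)$ is bounded.

Since $\Psi(s)\le s\Phi(s)$, the number $E=\int_0^\infty\Psi(\|\varpi\|)dt$ is finite. Choose a large $m$ that exceeds $k_2Z_m$, $\|\varpi\|_\infty$ and $E$. By (16),

$$\mu\le W\le\max\{k_2Z_m,\|\varpi\|_\infty\}<m$$

throughout stage $m$. Convexity and (16) also give

$$\frac{r_m}{\lambda}\frac d{dt}\Psi(W)\le\Phi(W)(\|\varpi\|-W)\le\Psi(\|\varpi\|)-\Psi(W).$$

Hence $\int_{t_m}^t\Psi(\mu)\le r_m\Psi(m)/\lambda+E$. Neither condition in (19) is ever met, which is a contradiction.

In the last stage, $y$, $u$ and $\vartheta$ are bounded. Apply (17) with a fixed scale $\bar r\ge\max\{1,\sup\vartheta/\varepsilon\}$. It follows that $x$ is bounded.

Now let $\Phi$ be positive on $(0,\infty)$. In the last stage, $\Psi(\mu)$ is integrable and uniformly continuous. Barbalat's lemma gives $\mu\to0$, so $y\to0$ and $u\to0$. For every $\epsilon>0$,

$$\|\varpi(t)\|\le\epsilon+\frac{\|\varpi\|_\infty}{\Phi(\epsilon)}\Phi(\|\varpi(t)\|),$$

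and the last term is integrable. Estimate (17) with scale $\bar r$ now gives $\limsup\|x\|\le C\epsilon$, with $C$ independent of $\epsilon$. Thus $x\to0$. ∎

The same estimates show that Theorem 1(b) has the correct order. Consider the output feedback controllers that regulate $\mathcal L_\theta$ and give a complete loop with the chain under every bounded disturbance. Let $\mathcal G_n(\theta)$ be the infimum, over these controllers, of the worst ratio $\|y\|_\infty/\|\varpi\|_\infty$ for the chain started at $x(0)=0$.

**Corollary 1.** For $n\ge4$ there are $c_n,C_n>0$ such that

$$c_n\theta^n\le\mathcal G_n(\theta)\le C_n\theta^n\qquad\text{for all }\theta\ge1.$$

*Proof.* The lower bound is Theorem 1(b). For the upper bound, use (14) with the constant gain $r=\theta/\varepsilon$ and $\hat x(0)=0$. By (16), this controller regulates $\mathcal L_\theta$. From rest it gives $W\le\|\varpi\|_\infty$, and hence $|y|\le r^n\|\varpi\|_\infty/k_1$. ∎

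### D. Systems of Low Order

In low orders, the controller can make all the $f_i$ vanish at once and then test exactly for a disturbance.

**Theorem 4.** There is a controller that regulates $\mathcal F$ and tolerates all bounded disturbances, using output feedback if $n=2$ and state feedback if $n=3$.

*Proof.* The controller begins in a mode with $u\in\{-1,0,1\}$, described below. No finite escape is possible in this mode. Indeed, let $Y$ be the running maximum of $|y|$ on a bounded time interval. Integrating (2) from the last equation upward gives $Y\le C(1+Y^p)^{n-1}$. Since $(n-1)p<1$, this bounds $Y$ and then $x$.

*Test.* For $n=2$, apply $u=0$ on $[0,1]$ and put $v(t)=y(1)-y(0)+\int_0^tu$. The test is that $\dot y=v$ on every interval where $u=0$.

For $n=3$, put $v=x_2$. The test is that $\dot x_3=u$ at all times, $\dot x_2=x_3$ on intervals where $u=0$, and $\dot y=v$ on intervals where $u=x_3=0$.

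At each positive integer time, the controller checks its recorded data. After a violation it changes permanently to the controller of Theorem 3 with $\Phi\equiv0$, which keeps $x$ and $u$ bounded. By (3), no violation occurs when $\varpi=0$. It remains to treat solutions with no violation.

*Steps.* The first mode consists of steps $k=0,1,\dots$ with targets $v_k=(-1/2)^k$. Each step begins with a maneuver that lasts at least one time unit. The maneuver ends with $|v-v_k|\le2^{-k-1}$, and with $x_3=0$ if $n=3$. If then $yv_k<0$, the controller keeps $u=0$ until $y=0$. During this wait, $\dot y=v$ is a nonzero constant with the sign of $v_k$. The wait is therefore finite and decreases $|y|$.

At the end of step $k$ we have $yv_k\ge0$. The targets alternate in sign, so $y$ has a zero in every step $k\ge1$. Let $S_k$ be the variation of $y$ during maneuver $k$, up to the present time. Then

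$$|y|\le S_{k-1}+S_k\qquad\text{in step }k\ge2,\tag{20}$$

while $|y|\le|y(0)|+S_0+S_1$ in the first two steps.

Fix a horizon $\tau$ and put $Y=\max_{[0,\tau]}|y|$. The constants below do not depend on $\tau$ or $k$.

*Case $n=2$.* The maneuver uses $u=\pm1$ to bring $v$ to $v_k$, and then applies $u=0$ for one time unit. The interval $[0,1]$ counts as part of maneuver $0$.

On intervals where $u=0$, the test gives $x_2-v=-\varpi_1$. Every interval with $u=\pm1$ follows such an interval and has bounded length, and $\dot x_2-\dot v=\varpi_2$. Hence $x_2$ is bounded.

For $k\ge1$, the input is nonzero for a time $3\cdot2^{-k}$. Thus $S_k\le C2^{-k}(1+Y^p)$ for all $k$. By (20), $Y$ is bounded independently of $\tau$, and $y\to0$. If $\varpi=0$, then also $x_2=v\to0$.

*Case $n=3$.* Maneuver $0$ begins by applying $u=-\operatorname{sgn}x_3(0)$ for a time $|x_3(0)|$. A counter $T$ starts at $1$ and is never reset. Each maneuver then consists of trials. In a trial, put $\epsilon=2^{-k}/T$, let $\varsigma\in\{-1,1\}$ be the sign of $v_k-x_2$ (either value if this is zero), and apply in turn:

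1. $u=\varsigma$ for a time $\epsilon$;
2. $u=0$ until $\varsigma(v_k-x_2)\le0$;
3. $u=-\varsigma$ for a time $\epsilon$;
4. $u=0$ for one time unit.

The maneuver ends if $|x_2-v_k|\le2^{-k-1}$. Otherwise $T$ is doubled and another trial is made.

Both $x_3$ and $u$ are bounded. Hence some $D=C(1+Y^p)\ge1$ bounds $|\dot x_2|$ and $|\dot y-x_2|$ on $[0,\tau]$. Parts 1 and 3 each change $x_2$ by at most $D\epsilon$. In part 2 we have $\dot x_2=\varsigma\epsilon$, and in part 4 we have $\dot x_2=0$. A completed trial therefore leaves an error $|x_2-v_k|\le2D\epsilon$.

A trial can thus fail only if $T<4D$. Consequently $T\le8D$, and there are at most $\log_2(8D)$ failures on $[0,\tau]$.

The error at the start of a trial is at most $CD\epsilon$. For the very first trial this holds because $\epsilon=1$. After a failure, the error is at most $4D\epsilon$. At the start of maneuver $k\ge1$, it is at most $4\cdot2^{-k}=4T\epsilon\le32D\epsilon$.

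Each trial therefore lasts at most $CD$, and $|x_2|\le CD2^{-k}$ during it. A maneuver contains at most $CD$ trials, and $|\dot y|\le CD$ throughout. So $S_k\le CD^3$, and (20) gives

$$Y\le C(1+Y^p)^3.$$

Since $3p<1$, the numbers $Y$, $D$ and $T$ are bounded independently of $\tau$. Thus $x$ is bounded and every step ends.

If $\varpi=0$, then $|\dot y|\le|x_2|+C(|x_3|+|u|)$. In maneuver $k\ge1$, the duration is bounded, and $|x_2|$, $|x_3|$ and $\int|u|$ are at most $C2^{-k}$. Hence $S_k\le C2^{-k}$, and (20) gives $x\to0$. ∎

### E. Main Classification

**Theorem 5.** Let $n\ge2$, and let $\Phi$ be continuous and nondecreasing with $\Phi(0)=0$. A controller that regulates $\mathcal F$ and tolerates $\mathcal D_\Phi$ exists

- by output feedback if and only if $n=2$ or $\Phi(s)>0$ for all $s>0$;
- by state feedback if and only if $n\le3$ or $\Phi(s)>0$ for all $s>0$.

*Proof.* Theorems 3 and 4 give sufficiency. If $\Phi(\delta)=0$ for some $\delta>0$, then $\mathcal D_\Phi$ contains every disturbance bounded by $\delta$. A regulator of $\mathcal F$ has accuracy $0$ on $\mathcal L$. Theorem 1(a) then excludes output feedback for $n\ge3$, and Theorem 2 excludes state feedback for $n\ge4$. ∎

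**Remark 2.** By Theorem 3, each of the two objectives is attainable alone in every order. A positive definite $\Phi$ gives regulation, and $\Phi\equiv0$ gives tolerance of all bounded disturbances. Only their combination is obstructed.

**Remark 3.** The negative results concern deterministic controllers and accuracy of the full state. They use the time dependence of the $f_i$, which is allowed in [1]. They make no claim about time-invariant or finitely parameterized subclasses. The controllers of Theorem 4 rely on exact measurements, and their role is to show that the order thresholds are sharp.

## V. Examples and Comparisons

**Example 1.** Let $n=3$, and suppose that an output feedback controller rejects $\varpi_3=\delta\cos t$ perfectly on the chain, so that $y\equiv0$ and $u=-\delta\cos t$. Now consider the undisturbed plant

$$\dot z_1=z_2-\frac{\cos t-\sin2t}{2-\sin t}\,z_3,\qquad\dot z_2=z_3+4u\cos t,\qquad\dot z_3=u,$$

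which belongs to $\mathcal L_4$. Under the same input, it has the trajectory

$$z_1=0,\qquad z_2=\delta(\cos t-\sin2t),\qquad z_3=\delta(2-\sin t).$$

The same input and output therefore describe both perfect disturbance rejection and a failure of regulation. Lemma 3 extends this coincidence to all bounded trajectories of the chain under (10).

**Example 2.** The resonant circuit in [1, Example 2] is transformed there into a linear model. With an input disturbance added, it reads

$$\dot x_1=x_2+2\theta_Rx_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u+\varpi_3,\qquad y=x_1.$$

Let $\varpi_3$ be (10), and suppose that $x$ is bounded. The variables $(x_1-2\theta_Rx_2,x_2,x_3)$ form a bounded trajectory of the chain. Construct $z_2,z_3$ from them as in Lemma 3, and take

$$z_1=x_1,\qquad d_2=\frac{x_2+2\theta_Rx_3-z_2}{z_3}.$$

This gives a nonconvergent trajectory of an undisturbed plant in $\mathcal L$ with the circuit's input and output.

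Consequently, for every $\theta_R$ and every $\delta>0$, no output feedback regulator of the third-order class keeps this model bounded. This includes the controllers of [1, Theorems 1 and 2]. There is no conflict with those theorems, because (10) is not square integrable. If all three states are measured, Theorem 4 provides both regulation and boundedness.

## VI. Conclusion

For feedforward systems with time-varying uncertainties and an unknown growth constant, global regulation and tolerance of bounded disturbances are compatible exactly up to order two by output feedback and order three by state feedback. In higher orders, the failure under small disturbances is shared by all deterministic causal regulators. Among the classes $\mathcal D_\Phi$, an LBS gain covers every case that remains solvable in those orders. For a known growth rate $\theta\ge1$ and $n\ge4$, the optimal nominal peak gain under output feedback is of order $\theta^n$.
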